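# OPTIMAL ORDERINGS FOR EXACT RELAXATION OF THE DIRICHLET PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast relaxation can converge when the equations may be taken in any order, with any repetitions, but are not overrelaxed. For every Stieltjes matrix and every non-negative initial residual, the number of steps needed to reach a given accuracy is bounded below by an explicit integral. It involves the torsional rigidities of the active sets of an obstacle problem. For the standard discrete Laplacian on a subset of a cube of side $N$ in $d$ dimensions, with bounded data and a fixed tolerance, the bound is attained up to $o(N^{d+2})$. This gives the leading term, in this case, in the assignment problem posed by Schechter in 1958.

For a diagonally dominant Stieltjes matrix of order $n$ with unit diagonal, let $T$ be the sum of the elements of the inverse. The best rate per step that can be secured for every initial guess is shown to be $(2+o(1))/T$ as $n/T\to0$. On a finely meshed square this is $1.44\ldots$ times the cyclic rate for point relaxation and $1.20\ldots$ times the cyclic rate for line relaxation.

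## TABLE OF CONTENTS

1. Introduction
2. Notation and Definitions
3. Main Theorem
4. Remarks
5. Application to the Dirichlet Problem
6. Convergence Rate
7. Examples

Bibliography

## 1. Introduction

Let $A$ be a Stieltjes matrix of order $n$, that is, a symmetric positive definite matrix with no positive element off the diagonal. Suppose that

$$Au=f \tag{1.1}$$

is solved by relaxation: at each step one equation is chosen and is satisfied by correcting the corresponding unknown. The only freedom lies in the choice of the equations. Southwell [11] takes the one with the largest residual, and the Gauss–Seidel method takes them cyclically.

Schechter [10, §7] asked which choices give the greatest decrease of the energy in $k$ steps from a given initial residual. He considered this assignment problem formidable and left it aside. He also reported that, for line relaxation of a Dirichlet problem, steering by residuals had run more than twice as fast as the cyclic order. It is natural to ask how much the best possible steering can gain.

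Most later work treats a particular rule, or compares orderings which use each equation once per cycle. Varga [13] showed that among the latter the consistent orderings of Young [14] are best. Oswald and Zhou [7] obtained good permutations for general positive definite matrices. Estimates for the greedy and random rules are given in [3], [4], [6].

The closest results that cover all orderings concern the spreading of mass on a lattice. Paterson, Peres, Thorup, Winkler and Zwick [8] proved a lower bound of order $N^3$ for the number of moves needed to carry a fixed fraction of a point mass to distance $N$ on the line. Florescu, Peres and Rácz [2] showed that the correct order in $d$ dimensions is $N^{d+2}$. These results leave a constant factor open. Since the cyclic ordering already has this order of magnitude, the whole value of steering lies in that factor.

The theorems below determine the optimum to leading order. Theorem 1 is a lower bound on the work, valid for every Stieltjes matrix, every non-negative initial residual and every ordering of exact relaxations or underrelaxations. Theorem 2 shows that the bound is asymptotically attained for the discrete Laplacian with bounded non-negative data. It does so both for Schechter's criterion, the energy, and for Southwell's, the largest residual. Theorem 3 gives the optimal rate of convergence for diagonally dominant Stieltjes matrices with constant diagonal, up to a relative error which tends to zero with the mesh in the usual applications. The orderings which attain the bounds consist of ordinary sweeps over level sets of torsion functions.

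## 2. Notation and Definitions

A diagonal scaling does not affect a relaxation process, so we assume that

$$A=I-B,\qquad B=(b_{ij})=B^T\ge0,\qquad b_{ii}=0 .$$

Inequalities between vectors or matrices hold elementwise. The index set is $Z$, and $\mathbf 1$ is the vector of ones. We write $|x|^2=x^Tx$ and $\|x\|^2=x^TAx$, and $|g|$ for the number of elements of a set $g$. With $u^*=A^{-1}f$, the residual and the energy of $u$ are

$$r(u)=f-Au,\qquad V(u)=\|u^*-u\|^2 .$$

Since the gradient of $V$ is $-2r$, every polygonal path from $x'$ to $x''$ satisfies

$$\int\sum_i r_i(x)\,dx_i=\tfrac12\big(V(x')-V(x'')\big). \tag{2.1}$$

A *relaxation* at $i$ with factor $\omega$ replaces $u_i$ by $u_i+\omega r_i(u)$. It multiplies $r_i$ by $1-\omega$ and adds $\omega b_{ji}r_i$ to every other $r_j$. It is *exact* if $\omega=1$, and it then lowers $V$ by $r_i^2$. An *ordering* is any sequence of indices. It may be chosen with full knowledge of $A$ and $f$.

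We take $u^{(0)}=0$, so that $f$ is the initial residual. If $f\ge0$ and all factors lie in $(0,1]$, the residuals stay non-negative. As $A^{-1}\ge0$, we then have

$$0=u^{(0)}\le u^{(1)}\le u^{(2)}\le\dots\le u^* . \tag{2.2}$$

For $g\subset Z$ let $A_{gg}$ be the corresponding principal submatrix. The *torsion function* $w^g$ is the vector $A_{gg}^{-1}\mathbf 1$, extended by zero outside $g$. It is at least $1$ on $g$ and increases with $g$. The *torsional rigidity* of $g$ is

$$T(g)=\mathbf 1^Tw^g=\|w^g\|^2,\qquad T(\emptyset)=0 .$$

Let $f\ge0$. For $s\ge0$ let $v(s)$ be the vector which minimizes $V(u)+2s\,\mathbf 1^Tu$ subject to $u\ge0$, and let $g(s)=\{i: v_i(s)>0\}$ be its *active set*. The conditions for a minimum are those of an obstacle problem:

$$r(v(s))\le s\mathbf 1,\qquad r_i(v(s))=s\quad\text{for } i\in g(s). \tag{2.3}$$

For $\theta>0$ define

$$W(\theta)=\frac12\int_\theta^\infty T(g(s))\,\frac{ds}{s},\qquad
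W_0(\theta)=\frac12\int_\theta^\infty |g(s)|\,\frac{ds}{s},\qquad
V_\theta=V(v(\theta)). \tag{2.4}$$

The integrands vanish for $s\ge\max_i f_i$.

## 3. Main Theorem

**Theorem 1.** *Let $A$ be a Stieltjes matrix with unit diagonal and let $f\ge0$. Let $u^{(k)}$ be obtained by $k$ relaxations, in any ordering, with factors $\omega_1,\dots,\omega_k$ in $(0,1]$. Then for every $\theta>0$*

$$k\ \ge\ \sum_{p=1}^k\frac{\omega_p}{2-\omega_p}\ \ge\ W(\theta)-W_0(\theta)+\frac{V_\theta-V(u^{(k)})}{4\theta^2}. \tag{3.1}$$

*In particular $k\ge W(\theta)-W_0(\theta)$ whenever $V(u^{(k)})\le V_\theta$. This last condition holds if no residual of $u^{(k)}$ exceeds $\theta$.*

We use two lemmas. The first collects known properties of the obstacle problem; see [1], and [5], where $v(s)$ is the odometer of the divisible sandpile.

**Lemma 1.** *The vector $v(s)$ is the least $u\ge0$ with $r(u)\le s\mathbf 1$. It is continuous, non-increasing and piecewise linear in $s$, and $v(0)=u^*$. For all but finitely many $s$,*

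$$v'(s)=-w^{g(s)} . \tag{3.2}$$

*Moreover*

$$V_\theta=2\int_0^\theta s\,T(g(s))\,ds . \tag{3.3}$$

*Proof:* Suppose that $u\ge0$ and $r(u)\le s\mathbf 1$, and let $z$ be the positive part of $v(s)-u$. Its support lies in $g(s)$. Since $B\ge0$,

$$z^TAz\le z^TA(v(s)-u)=z^T\big(r(u)-r(v(s))\big)\le0 .$$

Hence $z=0$, which proves the first statement.

It follows that $v(s)$ and $g(s)$ are non-increasing. Thus $g(s)$ takes finitely many values $g$, each on an interval, and there $v(s)_g=A_{gg}^{-1}(f-s\mathbf 1)_g$. This gives (3.2). Continuity holds because $v(s)$ is the projection of $A^{-1}(f-s\mathbf 1)$ on a closed convex set in the norm $\|\cdot\|$. Since $u^*\ge0$, we have $v(0)=u^*$. Finally (3.3) follows from (2.1), (2.3) and (3.2). ∎

Let $s_i$ be the least $s$ for which $v_i(s)=0$. By (3.2), $v_i$ decreases strictly on $[0,s_i]$, from $u_i^*$ to $0$. Denote the inverse function by

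$$\ell_i:[0,u_i^*]\to[0,s_i].$$

We call $\ell_i(x_i)$ the *level* of the $i$-th component of $x$. On the curve $v(s)$ the residual of every moving component equals its level. The next lemma shows that, in a weighted sense, no increasing path has larger residuals.

**Lemma 2.** *Let $x$ describe a polygonal path which starts at $0$, is non-decreasing in every component, and satisfies $x\le u^*$. Let $\varphi\ge0$ be continuous and non-increasing on $[0,\infty)$. Then, with $\ell_i=\ell_i(x_i)$,*

$$\int\sum_i\varphi(\ell_i)\,r_i(x)\,dx_i\ \le\ \int\sum_i\varphi(\ell_i)\,\ell_i\,dx_i . \tag{3.4}$$

*Proof:* On the bounded range of the levels, $\varphi$ is a positive superposition of indicator functions of intervals $[0,t)$. It suffices to prove (3.4) for one of these. The condition $\ell_i<t$ is equivalent to $x_i>v_i(t)$, except possibly at $x_i=0$, which contributes nothing to an integral in $dx_i$.

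Let $X$ be the end of the path and put $Y=\max(X,v(t))$, componentwise. We join $v(t)$ to $Y$ in two ways.

The first path is $y=\max(x,v(t))$. Its $i$-th component moves only while $x_i>v_i(t)$. At such times $y_i=x_i$ and $y\ge x$, so that $r_i(y)\ge r_i(x)$. By (2.1),

$$\sum_i\int_{\ell_i<t} r_i(x)\,dx_i\ \le\ \tfrac12\big(V(v(t))-V(Y)\big).$$

The second path is $z=\min(v(s),Y)$, with $s$ decreasing from $t$ to $0$. It ends at $Y$ because $Y\le u^*=v(0)$. Its $i$-th component moves only while $z_i=v_i(s)>0$. Since $z\le v(s)$, at such times

$$r_i(z)\le r_i(v(s))=s=\ell_i(z_i).$$

Using (2.1) again,

$$\tfrac12\big(V(v(t))-V(Y)\big)\ \le\ \sum_i\int_{v_i(t)}^{Y_i}\ell_i(\xi)\,d\xi\ =\ \sum_i\int_{\ell_i<t}\ell_i\,dx_i .$$

The two inequalities give (3.4). ∎

*Proof of Theorem 1:* Let $x$ describe the polygon through $u^{(0)},\dots,u^{(k)}$, and write $u=u^{(k)}$. By (2.2), Lemma 2 applies. Put

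$$\mu_i=\frac1{\max(\ell_i,\theta)},\qquad
S=\int\sum_i\mu_i\Big(1-\frac{\mu_i r_i(x)}2\Big)\,dx_i .$$

We estimate $S$ from below and from above.

Lemma 2 with $\varphi(\ell)=\max(\ell,\theta)^{-2}$, together with $\mu_i\ell_i\le1$, gives

$$S\ge\frac12\sum_i\int_0^{u_i}\mu_i\,d\xi . \tag{3.5}$$

The function $\mu_i-\ell_i/\theta^2$ is non-positive for $\xi<v_i(\theta)$ and non-negative for $\xi>v_i(\theta)$. Its integral from $0$ is therefore least when the upper limit is $v_i(\theta)$. Hence

$$\sum_i\int_0^{u_i}\mu_i\ \ge\ \sum_i\int_0^{v_i(\theta)}\mu_i+\frac1{\theta^2}\Big(\sum_i\int_0^{u_i}\ell_i-\sum_i\int_0^{v_i(\theta)}\ell_i\Big).$$

The substitution $\xi=v_i(s)$, with (3.2) and (3.3), shows that the first sum on the right is $2W(\theta)$ and the last is $\frac12(V(0)-V_\theta)$. By Lemma 2 with $\varphi=1$, the middle sum is at least $\frac12(V(0)-V(u))$. Thus

$$S\ge W(\theta)+\frac{V_\theta-V(u)}{4\theta^2}. \tag{3.6}$$

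Now consider a single relaxation, at $i$ with factor $\omega$. Along it $dr_i=-dx_i$, and $\mu_i$ does not decrease. The quantity $z=\mu_ir_i$ is non-negative and satisfies

$$dz=-\mu_i\,dx_i+z\,d\log\mu_i .$$

Let $F(z)=z-z^2/4$ for $0\le z\le2$, and $F(z)=1$ for $z\ge2$. Then $1-z/2\le F'(z)$ and $zF'(z)\le\frac12$. If $z_0$ and $z_1$ are the initial and final values of $z$, this step contributes to $S$ at most

$$\int F'(z)\,\mu_i\,dx_i=F(z_0)-F(z_1)+\int zF'(z)\,d\log\mu_i\ \le\ F(z_0)-F(z_1)+\tfrac12\Delta\log\mu_i .$$

Here $z_1\ge(1-\omega)z_0$. The function $F(z)-F((1-\omega)z)$ equals $\omega z-\omega(2-\omega)z^2/4$ on $[0,2]$ and is non-increasing afterwards. Therefore

$$F(z_0)-F(z_1)\le\frac{\omega}{2-\omega}.$$

Over the whole process $\log\mu_i$ increases by at most $\log\max(s_i/\theta,1)$. The sum of these numbers over $i$ is $2W_0(\theta)$. Consequently

$$S\le\sum_{p=1}^k\frac{\omega_p}{2-\omega_p}+W_0(\theta),$$

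which with (3.6) proves (3.1).

Suppose finally that $r(u)\le\theta\mathbf 1$. Then $u\ge v(\theta)$ by Lemma 1. The residual of $v(\theta)$ is non-negative, since it equals $\theta$ on $g(\theta)$ and $f+Bv(\theta)$ elsewhere. So the residual is non-negative on the whole segment from $v(\theta)$ to $u$, and (2.1) gives $V(u)\le V_\theta$. ∎

## 4. Remarks

*Remark 1.* The proof indicates what an optimal process should do. There is equality in Lemma 2 on the curve $v(s)$, and an exact step contributes its maximum to $S$ when $z_0=2$. The process should therefore follow $v(s)$, on which the residual is $s$ throughout the active set, and yet remove a residual $2s$ at each step. These requirements are compatible on a lattice. During a sweep a point receives half of its residual from the neighbors that precede it.

*Remark 2.* The lower bounds of [2] and [8] compare the sum of the corrections with the sum of their squares, which is a change of energy. Our proof starts from the same comparison. The additional element is the weight $\mu_i$, which depends on how far each component has advanced. A weighted sum of squares is no longer a difference of energies, and Lemma 2 replaces that identity.

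*Remark 3.* Some restriction on the factors is necessary for a bound of this size on $k$, since Young's overrelaxation [14] gains an order of magnitude in the mesh width. Symmetry is also needed. If $B$ has ones just below the diagonal and zeros elsewhere, then $\mathbf 1^TA^{-1}\mathbf 1=n(n+1)/2$, but $n$ steps solve the system. Theorem 1 makes no assertion about factors greater than $1$ or about initial residuals of mixed sign.

*Remark 4.* As in Schechter's problem, we count relaxations and not the cost of choosing them. The ordering of Section 5 is built from the curve $v(s)$ and serves to identify the optimum. That of Section 6 is independent of $f$ and needs only a supersolution close to the torsion function.

## 5. Application to the Dirichlet Problem

Let $Z$ be any subset of $\{1,\dots,N\}^d$. Put $b_{ij}=1/(2d)$ if $i$ and $j$ are lattice neighbors, and $b_{ij}=0$ otherwise. Let $K(\theta)$ be the least number of exact relaxations with which the energy can be reduced to $V_\theta$ or less. Let $K'(\theta)$ be the least number with which every residual can be reduced to $\theta$ or less.

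By (3.3), $V_\theta$ takes every value in $(0,V(0)]$. Finding $K$ is thus the inverse form of Schechter's problem.

**Theorem 2.** *Let $0\le f\le\mathbf 1$ and $0<\theta<1$. There is a constant $C$, depending only on $d$ and $\theta$, such that*

$$W(\theta)-\tfrac12N^d\log\frac1\theta\ \le\ K(\theta)\ \le\ K'(\theta)\ \le\ W(\theta)+C\,N^{\,d+2-\frac{2}{d+6}} . \tag{5.1}$$

No regularity of $Z$ or of $f$ is assumed. The active set $g(s)$ contains every point at which $f_i>s$. Hence $W(\theta)$ is of order $N^{d+2}$ if, for instance, $f$ exceeds $\theta$ by a fixed amount on a cube of side proportional to $N$. In that case both $K(\theta)$ and $K'(\theta)$ are asymptotic to $W(\theta)$.

*Proof:* The first two inequalities follow from Theorem 1. For the third we may assume that $N$ is large, since for bounded $N$ the cyclic ordering suffices. Below, $C$ denotes various constants depending only on $d$ and $\theta$.

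Order $Z$ lexicographically and write $B=L+L^T$, with $L$ strictly lower triangular. A *sweep* of a set $D$ consists of one exact relaxation at each of its points, in increasing order. It replaces $u$ by $u+c$, where $c$ vanishes outside $D$ and

$$c_i-(Lc)_i=r_i(u),\qquad i\in D. \tag{5.2}$$

Comparison with the supersolution $d\,i_1(N+1-i_1)$, where $i_1$ is the first coordinate of $i$, shows that $w^g\le H\mathbf 1$ for all $g$, with $H=dN^2$.

*The ordering.* Let $0<\beta\le\frac12$, to be fixed later. Put $\sigma_t=(1-2/H)^t$, and let $m$ be the first index with $\sigma_m\le(1-\beta)\theta$. Then $m\le CH$. For $0\le t<m$ define

$$\pi_t=\frac{v(\sigma_{t+1})-v(\sigma_t)}{2\sigma_t}=\frac1{2\sigma_t}\int_{\sigma_{t+1}}^{\sigma_t}w^{g(s)}\,ds .$$

The interval of integration has length $2\sigma_t/H$, and $\|w^g\|^2\le nH$. Hence

$$0\le\pi_t\le\mathbf 1,\qquad \|\pi_t\|^2\le n/H . \tag{5.3}$$

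Choose independent numbers $\xi_t$, uniformly distributed in $[0,1]$. Sweep in succession the sets

$$D_t=\{i:(\pi_t)_i>\xi_t\},\qquad t=0,\dots,m-1 .$$

The number of relaxations $k_1=\sum|D_t|$ has expectation

$$\mathbf E\,k_1=\sum_t\mathbf 1^T\pi_t\le W(\sigma_m)\le W(\theta)+C(\beta+N^{-2})N^{d+2}, \tag{5.4}$$

and its variance is at most $mn^2\le CN^{2d+2}$.

*The process follows the curve $v$.* Let $u_t$ be the iterate after $t$ sweeps, and put $\delta_t=u_t-v(\sigma_t)$. Then $\delta_0=0$, since $v(1)=0$. Fix $t$, condition on the earlier sweeps, and omit the subscript $t$. Let $\chi$ be the indicator vector of $D$, so that $\mathbf E\chi=\pi$.

For a vector $x$ extended by zero outside $Z$, the number $\|x\|^2$ is $1/(2d)$ times the sum of $(x_i-x_j)^2$ over the edges of the lattice. At most $2dn$ edges meet $Z$, and $\mathbf E(\chi_i-\chi_j)^2=|\pi_i-\pi_j|$. By Schwarz's inequality and (5.3),

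$$\mathbf E\|\chi\|^2\le\sqrt n\,\|\pi\|\le n/\sqrt H . \tag{5.5}$$

Write the correction as $c=2\sigma\chi+z$, so that $z$ vanishes outside $D$. Since $D\subset g(\sigma_{t+1})$, for $i\in D$ we have

$$r_i(u_t)=\sigma_{t+1}+2\sigma(A\pi)_i-(A\delta)_i .$$

Thus (5.2) becomes $(z-Lz+A\delta)_i=\rho_i$ for $i\in D$, where

$$\rho_i=2\sigma\Big[-\frac1H+(A\pi)_i-\Big(\frac12-(L\chi)_i\Big)\Big].$$

Set $\rho_i=0$ outside $D$. For $i\in D$ the numbers $\frac12-(L\chi)_i$ lie in $[0,\frac12]$, and their sum is at most $\|\chi\|^2$. Also $|Ax|^2\le2\|x\|^2$ for every $x$. So (5.3) and (5.5) give

$$\mathbf E|\rho|^2\le Cn/\sqrt H . \tag{5.6}$$

From $z^TAz=2z^T(z-Lz)-|z|^2$ we obtain

$$\|\delta+z\|^2=\|\delta\|^2+2z^T\rho-|z|^2 .$$

Now $\delta_{t+1}=\delta+z+\zeta$, where $\zeta=2\sigma(\chi-\pi)$. Therefore

$$\begin{aligned}
\|\delta_{t+1}\|^2&=\|\delta\|^2+2z^T(\rho+A\zeta)-|z|^2+2\delta^TA\zeta+\|\zeta\|^2\\
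&\le\|\delta\|^2+|\rho+A\zeta|^2+2\delta^TA\zeta+\|\zeta\|^2 .
\end{aligned}$$

Here $\mathbf E\zeta=0$ and $\mathbf E\|\zeta\|^2\le4\,\mathbf E\|\chi\|^2$. Using (5.5) and (5.6) and summing over $t$, we find

$$\mathbf E\|\delta_m\|^2\le Cmn/\sqrt H\le CN^{d+1}.$$

By the inequalities of Markov and Chebyshev, the $\xi_t$ can be fixed so that

$$\|\delta_m\|^2\le CN^{d+1},\qquad k_1\le W(\theta)+C\big(\beta N^{d+2}+N^{d+1}\big). \tag{5.7}$$

*Reduction of the largest residual.* We finish with $2q$ sweeps of all of $Z$, where $q=\lceil\beta N^2\rceil$. Each multiplies the residual by

$$M=L^T(I-L)^{-1}=\sum_{j\ge0}L^TL^j .$$

This matrix is non-negative. It is dominated elementwise by the same series formed on the whole lattice, which is the transition kernel of a random walk. In particular $M\mathbf 1\le\mathbf 1$.

The possible steps of this walk include $0$ and the $d$ unit vectors. For a walk whose steps lie in no hyperplane, the $j$-step transition probabilities are at most $Cj^{-d/2}$ [12, §7]. By Schwarz's inequality,

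$$\max_i|(M^jx)_i|\le Cj^{-d/4}|x| . \tag{5.8}$$

Put $x_j=M^jA\delta_m$. These are the residuals of the cyclic process whose initial residual is $A\delta_m$ and whose initial energy is $\|\delta_m\|^2$. The sweep leading from $x_j$ to $x_{j+1}$ lowers the energy by

$$|(I-L)^{-1}x_j|^2\ge|x_{j+1}|^2 .$$

Hence $|x_j|^2\le\|\delta_m\|^2/q$ for some $j$ with $1\le j\le q$. From (5.7) and (5.8),

$$\max_i|(x_{2q})_i|\le Cq^{-(d+2)/4}N^{(d+1)/2}\le C\beta^{-(d+2)/4}N^{-1/2}.$$

This is at most $\beta\theta$ if we take $\beta=C'N^{-2/(d+6)}$ with a sufficiently large constant $C'$. The final residual is then

$$M^{2q}\,r(v(\sigma_m))-x_{2q}\le(1-\beta)\theta\mathbf 1+\beta\theta\mathbf 1=\theta\mathbf 1 .$$

The total number of relaxations is $k_1+2qn$, and (5.1) follows from (5.7). ∎

## 6. Convergence Rate

We return to a general Stieltjes matrix with unit diagonal. Assume that $B\ne0$ and write $T=T(Z)$, so that $T>n$. All relaxations in this section are exact, and $f\neq0$ may have any signs. The *rate* of an ordering for the initial residual $f$ is

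$$\liminf_{k\to\infty}\frac1k\log\frac{|f|}{|r(u^{(k)})|}.$$

Let $R^*$ be the infimum over $f$ of the supremum of this rate over all orderings. This corresponds to the rate of [10, §7], counted per step, when the best ordering may be chosen separately for each $f$.

**Theorem 3.** *If all components of $f$ are positive, no ordering has a rate greater than $2/(T-n)$. If $A$ is diagonally dominant, that is, if $B\mathbf 1\le\mathbf 1$, then*

$$\frac2T\Big(1-21\Big(\frac nT\Big)^{1/5}\Big)\ \le\ R^*\ \le\ \frac2{T-n}, \tag{6.1}$$

*and there is a single ordering whose rate is at least the left side for every $f$.*

For comparison, $V=r^TA^{-1}r\le T\max_i r_i^2$, so that Southwell's rule has rate at least $1/(2T)$. This is the estimate of [6] for these matrices.

The ordering is provided by the following lemma. Sweeps are defined as in (5.2), using any fixed numbering of $Z$.

**Lemma 3.** *Let $B\mathbf 1\le\mathbf 1$ and $0<\varepsilon<1/20$. Let $w$ satisfy $Aw\ge\mathbf 1$ and $w\ge\varepsilon^{-4}\mathbf 1$, and put $H=\max_i w_i$. Sweep in succession the sets $\{i:w_i>\xi_t\}$, where the $\xi_t$ are independent and uniform in $[0,H]$. With probability one the resulting ordering has, for every $f$, a rate of at least*

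$$\frac{2(1-20\varepsilon)}{\mathbf 1^Tw}.$$

*Proof:* Let $e=u^*-u$, so that $r=Ae$ and $V=\|e\|^2$. Put $y_i=e_i/w_i$ and $q=A\mathbf 1\ge0$. Expansion of the squares gives the two identities

$$V=\sum_iq_ie_i^2+\sum_{i<j}b_{ij}(e_i-e_j)^2=\sum_iw_i(Aw)_i\,y_i^2+\sum_{i<j}b_{ij}w_iw_j(y_i-y_j)^2 . \tag{6.2}$$

Define $G_{ij}\ge0$ by $G_{ij}^2=(e_i-e_j)^2+w_iw_j(y_i-y_j)^2$. From (6.2),

$$\sum_iw_iy_i^2\le V,\qquad \sum_{i<j}b_{ij}(y_i^2+y_j^2)\le\varepsilon^4V,\qquad \sum_{i<j}b_{ij}G_{ij}^2\le2V . \tag{6.3}$$

We also have

$$e_iy_i-e_jy_j=y_i(e_i-e_j)+y_jw_j(y_i-y_j),\qquad y_i(w_i-w_j)=(e_i-e_j)-w_j(y_i-y_j).$$

When $w_i\ge w_j$ it follows that

$$|e_iy_i-e_jy_j|\le(y_i^2+y_j^2)^{1/2}G_{ij},\qquad |y_i|(w_i-w_j)\le\sqrt2\,G_{ij}. \tag{6.4}$$

The first of these is symmetric in $i$ and $j$, and so holds for all pairs.

Put $a_i=\frac12-\sum_{j>i}b_{ij}$, so that $|a_i|\le\frac12$. Introduce the quadratic form

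$$Q=\sum_i\frac{a_ie_i^2}{w_i}=\frac12\sum_i\frac{q_ie_i^2}{w_i}+\frac12\sum_{j<i}b_{ij}(e_iy_i-e_jy_j).$$

By (6.2)–(6.4) and Schwarz's inequality,

$$|Q|\le2\varepsilon^2V . \tag{6.5}$$

Consider one sweep, of the random set $D$ with indicator $\chi$. Let $c$ be its correction, and mark the new values with a prime. Then $e'=e-c$ and $V-V'=|c|^2$. Multiplying (5.2) by $y_i$ and summing over $D$, we get

$$\sum_{i\in D}y_ir_i=\sum_{i\in D}c_i\Big(\frac{y_i}2+a_iy_i+\eta_i\Big),\qquad \eta_i=\sum_{j>i}b_{ij}(y_i-\chi_jy_j). \tag{6.6}$$

Since the row sums of $B$ are at most $1$, (6.2)–(6.4) give

$$\mathbf E\sum_{i\in D}\eta_i^2\le\frac1H\sum_{i<j}b_{ij}\Big[\min(w_i,w_j)(y_i-y_j)^2+\max(w_i-w_j,0)\,y_i^2\Big]\le\frac{(\varepsilon^4+2\varepsilon^2)V}{H}\le\frac{3\varepsilon^2V}{H}.$$

The three parts of the right side of (6.6) are bounded as follows, all sums being over $D$:

$$\begin{aligned}
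\tfrac12\sum c_iy_i&\le\tfrac18|c|^2+\tfrac12\sum y_i^2,\\
\sum a_ic_iy_i&=\tfrac12(Q-Q')+\tfrac12\sum a_ic_i^2/w_i\le\tfrac12(Q-Q')+\tfrac14\varepsilon^4|c|^2,\\
\sum c_i\eta_i&\le\varepsilon|c|^2+\tfrac1{4\varepsilon}\sum\eta_i^2 .
\end{aligned}$$

The index $i$ belongs to $D$ with probability $w_i/H$. Hence the left side of (6.6) has expectation $V/H$, and $\sum_{i\in D}y_i^2$ has expectation at most $V/H$. Taking expectations in (6.6) and multiplying by $8$, we obtain

$$\frac{(4-6\varepsilon)V}{H}\le(1+10\varepsilon)\,\mathbf E(V-V')+4\,\mathbf E(Q-Q').$$

Let $\Phi=(1+10\varepsilon)V+4Q$. By (6.5), $V\le\Phi\le(1+18\varepsilon)V$. Therefore

$$\mathbf E\,\Phi'\le\Big(1-\frac{4(1-20\varepsilon)}H\Big)\Phi .$$

Let $V^{[t]}$ be the energy after $t$ sweeps. For every $\gamma<4(1-20\varepsilon)/H$ the series $\sum_t\exp(\gamma t)\,V^{[t]}$ has finite expectation. So, with probability one, $V^{[t]}=O(\exp(-\gamma t))$. This holds simultaneously for $n$ linearly independent initial residuals, and hence for all.

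By the law of large numbers, $t$ sweeps contain $(1+o(1))\,t\,\mathbf 1^Tw/H$ relaxations. The energy does not increase within a sweep, and $|r|$ is comparable with $V^{1/2}$. This gives the stated rate. ∎

*Proof of Theorem 3:* For $f=\mathbf 1$ and $s<1$ we have $v(s)=(1-s)w^Z$ and $g(s)=Z$. By Theorem 1, at least $\frac12(T-n)\log(1/\theta)$ steps are needed to reduce all residuals to $\theta$. In other words, every ordering satisfies

$$\max_i r_i(u^{(k)})\ge\exp\Big(-\frac{2k}{T-n}\Big),\qquad k=0,1,2,\dots \tag{6.7}$$

Each relaxation acts on the residual by a non-negative matrix. So for a positive $f$, (6.7) holds with the additional factor $\min_i f_i$ on the right. This proves the first assertion and the upper bound in (6.1).

For the lower bound put $\varepsilon=(n/T)^{1/5}$. We may assume that $\varepsilon<1/21$, since rates are never negative. Apply Lemma 3 to $w=w^Z+\varepsilon^{-4}\mathbf 1$. Then $\mathbf 1^Tw=(1+\varepsilon)T$, and $(1-20\varepsilon)/(1+\varepsilon)\ge1-21\varepsilon$. ∎

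## 7. Examples

Consider the matrices of Section 5, and let $\lambda$ be the least eigenvalue of $A$. By Young's theory [14] the lexicographic cyclic process has spectral radius $(1-\lambda)^2$ per sweep. Its rate per step is therefore $R_c\sim2\lambda/n$ as $\lambda\to0$. Since $\lambda\le n/T$, Theorem 3 gives

$$\frac{R^*}{R_c}\sim\frac n{\lambda T}\qquad\text{as } n/T\to0 . \tag{7.1}$$

Suppose that $Z$ consists of the points of a mesh of width $h$ in a bounded domain $\Omega$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $\Omega$. Let $P=\int_\Omega\psi$, where $-\Delta\psi=1$ in $\Omega$ and $\psi=0$ on the boundary. Assume that

$$n\sim h^{-d}|\Omega|,\qquad \lambda\sim\frac{h^2\lambda_1}{2d},\qquad T\sim2d\,h^{-d-2}P ,$$

as may be verified for rectangular domains from the sine expansion. Then the greatest gain obtainable by steering tends to

$$\frac{|\Omega|}{\lambda_1P}. \tag{7.2}$$

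This is the reciprocal of Pólya's functional. His inequality $\lambda_1P<|\Omega|$ [9] thus says that the cyclic ordering is never optimal in the limit, once repetitions are allowed.

*The interval.* Here $T=N(N+1)(N+2)/6$. Thus $R^*\sim12/N^3$, while $R_c\sim\pi^2/N^3$.

To illustrate Theorem 2, let $f$ equal $1$ on the middle $\alpha N$ points and $0$ elsewhere. For $s<1$ the active set is a central interval. By conservation of the total residual it has $N\min(\alpha/s,1)+O(1)$ points. For fixed $0<\theta\le\alpha<1$ we obtain

$$K(\theta)\sim K'(\theta)\sim\frac{N^3}{12}\Big(\frac{1-\alpha^3}3+\log\frac\alpha\theta\Big).$$

*The square.* For the unit square, $\lambda_1=2\pi^2$ and

$$P=\frac{64}{\pi^6}\sum_{j,k\ \mathrm{odd}}\frac1{j^2k^2(j^2+k^2)}=0.03514\ldots$$

The gain (7.2) is $1.44\ldots$. On an $N\times N$ mesh, the least number of relaxations which reduces a constant initial residual by a fixed factor $\theta$ is asymptotic to $2PN^4\log(1/\theta)$.

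*Line relaxation.* Finally consider the example of [10, §8]. The mesh has $N$ lines of $\nu$ points, and each step solves the equations of one line exactly. The matrix is block tridiagonal, with off-diagonal blocks $-I$. Its diagonal blocks are equal, with eigenvalues

$$\tau_j=2+4\sin^2\frac{j\pi}{2(\nu+1)},\qquad j=1,\dots,\nu .$$

A sine transform along the lines splits the system into $\nu$ tridiagonal systems of order $N$. The $j$-th has $b_{i,i\pm1}=1/\tau_j$. Relaxing line $i$ amounts to relaxing point $i$ in each of them.

For any ordering, the matrix which propagates the residual of the $j$-th system is non-negative and is dominated by that of the first. The optimal rate for line relaxation is therefore $R^*$ for the first system, and Theorem 3 applies.

Let $N,\nu\to\infty$ with $N/\nu\to a>0$. The first system approximates $-d^2/dx^2+\pi^2a^2$ on the unit interval. The least eigenvalue of this operator is $\pi^2(1+a^2)$, and the integral of its torsion function is

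$$\frac1{\pi^2a^2}\Big(1-\frac{\tanh(\pi a/2)}{\pi a/2}\Big).$$

As in (7.1), it follows that

$$\frac{R^*}{R_c}\longrightarrow\frac{a^2}{1+a^2}\Big(1-\frac{\tanh(\pi a/2)}{\pi a/2}\Big)^{-1}.$$

For a square the limit is $1.20\ldots$.

A positive initial residual has a positive first sine coefficient on every line, so the upper bound of Theorem 3 applies to it. For such data on a finely meshed square, no rule for choosing the lines improves the asymptotic rate of exact cyclic line relaxation by as much as $21$ per cent. The factor of more than two in running time reported in [10] therefore cannot persist as a ratio of asymptotic rates per step for these data.
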